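# Optimal Learning of Zero–One Threshold Functions from Incomplete and Unreliable Boundary Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of zero–one threshold functions of $n$ variables from membership queries that may go unanswered, or be answered wrongly, within distance $r$ of the boundary of the target. For unanswered queries, Sloan and Turán gave an algorithm that uses $O(n^3)$ queries when $r=1$, and polynomially many when $r$ is constant.

We show that the query complexity of their problem is $\Theta(n^{r+1})$ for every constant $r$. We also show that the class remains learnable when the boundary answers are lies, and that the query complexity is then $(1+o(1))\binom{n}{2r+1}$ whenever $r=o(n)$. Both algorithms are deterministic and run in polynomial time for constant $r$. They extend a list of candidates by one variable at a time, and the length of the list is controlled by Kleitman's diameter theorem.

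## 1 Introduction

A teacher who answers membership queries is least dependable on instances that barely belong, or barely fail to belong, to the target concept. Lang and Baum [10] observed this with human teachers, and Blum et al. [1] turned the observation into two learning models. In the *incomplete boundary query* (IBQ) model, a query within distance $r$ of the boundary may be answered "don't know." In the *unreliable boundary query* (UBQ) model, it may be answered wrongly. In both, the learner has to classify correctly every instance outside the boundary region.

Our concern is the class of *zero–one threshold functions*, which ask whether at least $k$ variables from an unknown set are on. Without noise, $O(n)$ membership queries suffice [7]. The closest earlier work is that of Sloan and Turán [11], who used split graphs and hypergraphs to learn this class in the IBQ model. Their bound is $O(n^3)$ for $r=1$, and a polynomial of unstated degree for any other constant $r$. They asked whether the cubic bound can be lowered, what lower bounds hold, whether lies can be tolerated, and whether $r$ can grow with $n$.

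A related problem was later studied as *threshold group testing with a gap*. A test is negative if it contains at most $\ell$ defective items, positive if it contains at least $u=\ell+g+1$, and arbitrary otherwise. Damaschke [6] showed that $\binom nu$ tests determine the defective set up to $g$ false positives and $g$ false negatives. For constant $u$ and at most $d$ defectives, Cheraghchi [5] gave nonadaptive designs with $O(d^{g+2}\log d\,\log(n/d))$ tests, where the hidden factor grows at least exponentially with $u$. The decoders of Chen and Fu [4] and of Bui, Cheraghchi and Echizen [2] examine all $\binom nu$ sets of size $u$. Chan et al. [3] allow large thresholds, but assume that the answers in the gap are random. These results are aimed at few defectives and known thresholds. In our problem the threshold is unknown and may be of order $n$, and the answers in the gap are adversarial.

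In this paper we answer the four questions above. Let $q_{\rm IBQ}(n,r)$ and $q_{\rm UBQ}(n,r)$ be the optimal worst-case numbers of queries of a deterministic learner in the two models. For $1\le r=o(n)$ we prove

$$16^{-r}\binom n{r+1}\ \le\ q_{\rm IBQ}(n,r)\ \le\ (1+o(1))\binom n{r+1},$$

$$\binom n{2r+1}\ \le\ q_{\rm UBQ}(n,r)\ \le\ (1+o(1))\binom n{2r+1}.$$

Thus for radius 1 the bound $O(n^3)$ improves to the optimal $\Theta(n^2)$, while $(1+o(1))n^3/6$ queries are necessary and sufficient against lies. The running time of each algorithm is polynomial in its query bound. The lower bounds hold for arbitrary hypotheses and, up to a constant factor, for randomized learners. The IBQ algorithm outputs a zero–one threshold function. The UBQ algorithm outputs a disjunction of such functions, and we show that a single one cannot always suffice.

Both algorithms rest on one procedure. It finds an instance lying slightly below the boundary region and freezes all variables at their values in that instance. It then releases the variables one by one, keeping a list of the possible restrictions of the target. A release doubles the list, and a query on which two list members make opposite demands removes one of them. For constant gap $g$, a list without such a pair has only $O(n^g)$ members, so all $n$ releases cost $O(n^{g+1})$ queries. Lies correspond to $g=2r$, whereas "don't know" answers can be reduced to $g=r$.

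Two ideas are taken from [11]. One is to eliminate candidates in pairs by distinguishing queries. The other, used there to find splits, is to keep all solutions on a subset of the variables because there are few of them.

## 2 Definitions

Let $X=\{x_1,\dots,x_n\}$. We identify an instance with the set $S\subseteq X$ of variables it sets to 1. For $R\subseteq X$ and $1\le k\le |R|$, the function $Th_k(R)$ has value 1 on $S$ if and only if $|S\cap R|\ge k$. The *zero–one threshold functions* are these functions and the two constants.

Fix a known integer $r\ge1$. An instance is a *boundary instance* of $f$ if some instance within Hamming distance $r$ has the other value under $f$. The constants have no boundary instances. For $Th_k(R)$, the boundary instances are those with

$$k-r\le |S\cap R|\le k+r-1. \tag{1}$$

On a nonboundary instance $S$, the only *legal* answer for the target $f$ is $f(S)$. On a boundary instance, the legal answers are $f(S)$ and $*$ in the IBQ model, and 0 and 1 in the UBQ model. A hypothesis is *acceptable* for $f$ if it agrees with $f$ on all nonboundary instances of $f$. The learner must output an acceptable hypothesis whenever all answers are legal. Our algorithms do not assume that a repeated query gets the same answer. Our negative results hold even if it does.

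We write $\binom n{\le d}=\sum_{i=0}^d\binom ni$ and $\varepsilon(n,g)=(g/n)\log_2(n/g)$. In Sections 3–6, the constants hidden by $O(\cdot)$ are absolute.

### 2.1 Terminology for Gap Oracles

Fix an integer $g\ge1$, the *gap*. A *candidate on* $F\subseteq X$ is a pair $(Q,a)$, where $Q\subseteq F$ and $a$ is an integer, such that

$$a\ge0\qquad\text{and}\qquad |Q|\ge a+g+1.$$

The candidate *demands 0* on $S$ if $|S\cap Q|\le a$, and *demands 1* on $S$ if $|S\cap Q|\ge a+g+1$. An answer *refutes* a candidate if it is the opposite of what the candidate demands. A *gap oracle* for a candidate answers every query with 0 or 1 and never refutes that candidate.

Two candidates *conflict* on $S$ if they make opposite demands on $S$. A set of candidates is *conflict-free* if no two of its members conflict on any instance.

## 3 Conflict-Free Lists and Universal Families

The case $a_1=a_2$ of the first lemma is the observation behind the accuracy guarantee in [6].

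**Lemma 1.** *There is an instance on which the candidate $(Q_1,a_1)$ demands 1 and the candidate $(Q_2,a_2)$ demands 0 if and only if*
$$|Q_1\setminus Q_2|>g+a_1-a_2 .$$
*In that case one can find, in polynomial time, such an instance that is an $(a_1+g+1)$-element subset of $Q_1$.*

*Proof.* Any such instance can be shrunk to an $(a_1+g+1)$-element subset $S$ of $Q_1$ without changing either demand. Among these subsets, $|S\cap Q_2|$ is minimized by taking elements of $Q_1\setminus Q_2$ first. The minimum is $\max\{0,\ a_1+g+1-|Q_1\setminus Q_2|\}$. Since $a_2\ge0$, this is at most $a_2$ exactly when the stated inequality holds. □

We use Kleitman's diameter theorem [8]: *if $j\ge 2d+1$, then a family of subsets of a $j$-element set whose pairwise symmetric differences have size at most $2d$ has at most $\binom j{\le d}$ members.* Put

$$M_j=\sum_{d=0}^{g}\binom{\max\{j,\,2g+1\}}{\le d}.$$

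**Lemma 2.** *A conflict-free set $L$ of candidates on a $j$-element set has at most $M_j$ members.*

*Proof.* For $t\ge0$, let $\mathcal F_t$ consist of the sets $Q$ that occur in $L$ with at least $t+1$ values of $a$. Then $|L|=\sum_t|\mathcal F_t|$. Let $a^-(Q)$ and $a^+(Q)$ be the least and greatest values occurring with $Q$. For $Q\in\mathcal F_t$ they differ by at least $t$. For $Q_1,Q_2\in\mathcal F_t$, Lemma 1 therefore gives

$$|Q_1\triangle Q_2|\le \bigl(g+a^-(Q_1)-a^+(Q_2)\bigr)+\bigl(g+a^-(Q_2)-a^+(Q_1)\bigr)\le 2(g-t).$$

Taking $Q_1=Q_2$ shows that $\mathcal F_t$ is empty for $t>g$. For $t\le g$, apply Kleitman's theorem with $d=g-t$, enlarging the ground set to $2g+1$ elements if necessary. □

A family $\mathcal U$ of subsets of $X$ is *$t$-universal* if, whenever $Z\subseteq W\subseteq X$ and $|W|\le t$, some $U\in\mathcal U$ has $U\cap W=Z$ (see [9]). We recall the standard construction for $t\le n$. It is enough to meet the $2^t\binom nt\le(2n)^t$ requirements with $|W|=t$. A uniformly random set meets each with probability $2^{-t}$. So the method of conditional expectations finds a set meeting at least a $2^{-t}$ fraction of those still unmet. Repeating this gives a family of size at most $2^tt\ln(2n)+1$, in time polynomial in $n$ and $2^t\binom nt$.

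Let $\mathcal U_g$ be the $8g$-universal family obtained in this way. The next lemma collects the estimates we need.

**Lemma 3.** *Let $n\ge2^{10}g$, $N=\binom n{g+1}$, $\gamma=g/n$ and $\varepsilon=\varepsilon(n,g)$. Then*

1. $\binom n{\le g}\le M_n=O(\gamma N)$;
2. $n\,|\mathcal U_g|=O(\varepsilon N)$, *and $\mathcal U_g$ can be built in time $N^{O(1)}$;*
3. $\sum_{j=1}^nM_j\le(1+O(\varepsilon))N$.

*Proof.* For $i\le g$ we have $\binom ni/\binom n{i+1}=(i+1)/(n-i)\le3\gamma$. Hence

$$M_n=\sum_{i=0}^g(g+1-i)\binom ni\le N\sum_{s\ge1}s(3\gamma)^s=O(\gamma N),$$

which proves part 1.

Next, $N\ge(n/(g+1))^{g+1}\ge(2\gamma)^{-(g+1)}$ and $512\gamma\le1/2$. So

$$\frac{256^g\,g\,n\ln(2n)}{N}\le 2g^2(512\gamma)^g\ln(2n)=O\Bigl(\gamma\,g^22^{-g}\bigl(\ln (2g)+\ln(1/\gamma)\bigr)\Bigr)=O(\varepsilon). \tag{2}$$

This gives the size bound in part 2. The time bound follows from $\binom n{8g}\le\binom ng^8\le N^8$ and $2^g\le N$.

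In part 3, the terms with $j\le2g$ add up to at most $2g(g+1)2^{2g+1}$, which is $O(\varepsilon N)$ by (2). The term $j=n$ is covered by part 1. Since $\sum_{j=0}^{n-1}\binom ji=\binom n{i+1}$, the other terms add up to at most

$$\sum_{i=0}^g(g+1-i)\binom n{i+1}\le N\sum_{s\ge0}(s+1)(3\gamma)^s=(1+O(\gamma))N. \qquad\square$$

## 4 Algorithm for Gap Oracles

This section gives the procedure common to both learning algorithms.

**Theorem 4.** *Let $g\ge1$ and $n\ge2^{10}g$. There is a deterministic algorithm that, given $n$, $g$ and any oracle with answers in $\{0,1\}$, makes at most*
$$\bigl(1+O(\varepsilon(n,g))\bigr)\binom n{g+1}$$
*queries, runs in time $\binom n{g+1}^{O(1)}$, and outputs a conflict-free list of candidates on $X$. If the oracle is a gap oracle for a candidate $(R,\ell)$, then $(R,\ell)$ is on the list.*

The algorithm first finds the instance at which the variables are frozen, and then releases them in $n$ stages. In proving correctness we assume a gap oracle for $(R,\ell)$ and write $w(S)=|S\cap R|$. The bounds on queries and time will not use this assumption.

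### 4.1 Finding an Anchor

An *anchor* is a set $A\subseteq X$ with $\ell-2g+1\le w(A)\le\ell$.

Let $P_i=\{x_1,\dots,x_i\}$. To *probe* $P_i$ is to query $P_i\cup T$ for every $T\subseteq X$ with $|T|\le g$. Start with $i_0=0$ and $i_1=n$. While $i_1-i_0>g$, probe $P_i$ for $i=\lfloor(i_0+i_1)/2\rfloor$. Set $i_0=i$ if all the answers are 0, and $i_1=i$ otherwise. At the end, return $A=P_{i_0}$.

**Lemma 5.** *This search makes at most $\lceil\log_2(n/g)\rceil\binom n{\le g}$ queries. Given a gap oracle for $(R,\ell)$, it returns an anchor.*

*Proof.* After $s$ probes we have $i_1-i_0\le\lceil n/2^s\rceil$, which gives the query bound. We claim that throughout the search
$$w(P_{i_0})\le\ell\qquad\text{and}\qquad w(P_{i_1})\ge\ell+1-g .$$
This holds initially, because $\ell\ge0$ and $|R|\ge\ell+g+1$.

If some answer in the probe of $P_i$ is 1, then $w(P_i)+g\ge\ell+1$, as required of $i_1$. If $w(P_i)\ge\ell+1$, then adding at most $g$ elements of $R$ raises $w$ to at least $\ell+g+1$, so some answer is 1. Thus a probe with only 0 answers shows that $w(P_i)\le\ell$, as required of $i_0$. This proves the claim.

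At the end, $w(A)\ge w(P_{i_1})-g\ge\ell-2g+1$. □

### 4.2 Releasing the Variables

List the variables as $y_1,\dots,y_n$, with the members of $A$ last. Put $p=n-|A|$ and $F_j=\{y_1,\dots,y_j\}$. During stage $j$ the variables outside $F_j$ keep their values from $A$. That is, to *ask* a set $S\subseteq F_j$ in stage $j$ means to query $S\cup(A\setminus F_j)$ and to treat the reply as the answer on $S$.

A *seed* is a candidate $(Q,a)$ with $a\le2g-1$ and $|Q|=a+g+1$. In particular, a seed has $|Q|\le3g$.

Let $L_0$ be empty. Stage $j$, for $j=1,\dots,n$, builds a set $L_j$ of candidates on $F_j$ in three steps.

1. Replace each $(Q,a)\in L_{j-1}$ by its two *extensions*. The first is $(Q,a)$ itself. The second is $(Q\cup\{y_j\},a)$ if $j\le p$, and $(Q\cup\{y_j\},a+1)$ if $j>p$.
2. If $j\le p$, add all seeds on $F_j$, ask $U\cap F_j$ for every $U\in\mathcal U_g$, and delete the candidates refuted by these answers. If $j>p$, skip this step.
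3. While two remaining candidates conflict, use Lemma 1 to find a set on which they do, ask it, and delete the one that is refuted.

The remaining candidates form $L_j$, which is conflict-free by construction. The output is $L_n$.

**Lemma 6.** *Given a gap oracle for $(R,\ell)$ and an anchor $A$, the list $L_n$ contains $(R,\ell)$.*

*Proof.* Put $R_j=R\cap F_j$ and $\ell_j=\ell-w(A\setminus F_j)$. For every $S\subseteq F_j$,
$$w\bigl(S\cup(A\setminus F_j)\bigr)-\ell=|S\cap R_j|-\ell_j .$$
So if $(R_j,\ell_j)$ appears in stage $j$, no answer of that stage refutes it.

For $0\le j\le p$, the number $\ell_j$ equals $\ell-w(A)$, which lies between $0$ and $2g-1$. As $j$ goes from $0$ to $p$, the number $|R_j|$ grows in steps of at most 1 from $0$ to $|R|-w(A)\ge\ell_0+g+1$. Hence $|R_{j^*}|=\ell_{j^*}+g+1$ for some $1\le j^*\le p$. The pair $(R_{j^*},\ell_{j^*})$ is then a seed, so it is added in stage $j^*$ and belongs to $L_{j^*}$.

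For $j>j^*$, the pair $(R_j,\ell_j)$ is the first extension of $(R_{j-1},\ell_{j-1})$ if $y_j\notin R$, and the second if $y_j\in R$. By induction it belongs to $L_j$. Finally, $(R_n,\ell_n)=(R,\ell)$. □

### 4.3 Counting the Queries

There are far too many seeds to remove with one query each. The next lemma shows that Step 3 never has to deal with them.

**Lemma 7.** *Let $j\le p$. Whatever the oracle answers, if a seed survives Step 2 of stage $j$, then the survivors of Step 2 are conflict-free.*

*Proof.* Up to stage $p$, every candidate $(Q,a)$ that occurs has $a\le2g-1$. We first show that any two survivors $(Q_1,a_1)$ and $(Q_2,a_2)$ with $|Q_2|\le4g$ satisfy

$$|Q_1\setminus Q_2|\le g+a_1-a_2. \tag{3}$$

Suppose not. Lemma 1 gives a set $S\subseteq Q_1$ of size $a_1+g+1\le3g$ on which the first demands 1 and the second demands 0. The set $W=S\cup Q_2\subseteq F_j$ has at most $7g$ elements, so some $U\in\mathcal U_g$ has $U\cap W=S$. Then $U\cap F_j$ contains $S$ and meets $Q_2$ in $S\cap Q_2$. The two candidates therefore conflict on $U\cap F_j$, and Step 2 deleted one of them. This contradiction proves (3).

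Now apply (3) with a surviving seed as $(Q_2,a_2)$. Every survivor $(Q_1,a_1)$ has
$$|Q_1|\le(a_2+g+1)+(g+a_1-a_2)=a_1+2g+1\le4g .$$
Consequently (3) holds for all ordered pairs of survivors, and Lemma 1 shows that none conflict. □

*Conclusion of the proof of Theorem 4.* Correctness follows from Lemmas 5 and 6. Let $c_j$ be the number of queries in Step 3 of stage $j$. We claim that

$$c_j\le M_j+|L_{j-1}|-|L_j|. \tag{4}$$

If $j\le p$ and a seed survives Step 2, then $c_j=0$ by Lemma 7, and (4) holds because $|L_j|\le M_j$ by Lemma 2. Otherwise Step 3 starts with at most $2|L_{j-1}|$ candidates and deletes one per query. Then $c_j\le2|L_{j-1}|-|L_j|$, and (4) holds because $|L_{j-1}|\le M_j$.

Summing (4) and using $L_0=\emptyset$ gives $\sum_jc_j\le\sum_jM_j$. The total number of queries is thus at most
$$\lceil\log_2(n/g)\rceil\binom n{\le g}+n\,|\mathcal U_g|+\sum_{j=1}^nM_j ,$$
which is $(1+O(\varepsilon(n,g)))\binom n{g+1}$ by Lemma 3.

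At no time are there more than $2M_n+\binom n{\le3g}=\binom n{g+1}^{O(1)}$ candidates. Each test for a conflict or a refutation takes time polynomial in $n$. Together with part 2 of Lemma 3, this gives the time bound. □

Theorem 4 applies directly to threshold group testing with at least $u$ defectives. If $\ell$ is known, then by Lemma 1 any $(Q,\ell)$ on the list has $|Q\setminus R|\le g$ and $|R\setminus Q|\le g$. So the accuracy of [6] is achieved with bounds on tests and time that do not depend on the size of the thresholds.

## 5 Incomplete Boundary Queries

Treating $*$ as an arbitrary bit would give gap $2r$. Replacing every $*$ by the same bit gives gap $r$ instead. The bit must be chosen so that the target yields a candidate.

**Theorem 8.** *Let $r\ge1$ and $n\ge2^{10}r$. Zero–one threshold functions are learnable by a deterministic algorithm from*
$$\bigl(1+O(\varepsilon(n,r))\bigr)\binom n{r+1}$$
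*incomplete boundary queries of radius $r$, in time $\binom n{r+1}^{O(1)}$. The hypothesis is a zero–one threshold function.*

*Proof.* Query $X$ and $\emptyset$. The target is the constant 0 exactly when $X$ gets the answer 0, and the constant 1 exactly when $\emptyset$ gets the answer 1. In these cases we are done. Otherwise the target is $Th_k(R)$ with $1\le k\le m=|R|$. Put $g=r$, and query all $r$-element sets and their complements.

**Case I: every $r$-element set gets the answer 0.** Then $k\ge r+1$, since otherwise some $r$-element set would be positive. So $(R,k-r-1)$ is a candidate. Replace every $*$ by 1. By (1), the answer on $S$ is now 0 if $|S\cap R|\le k-r-1$, and 1 if $|S\cap R|\ge k$. This is a gap oracle for $(R,k-r-1)$. Apply Theorem 4, and turn each $(Q,a)$ on the list into $Th_{a+r+1}(Q)$.

**Case II: Case I fails, and every complement of an $r$-element set gets the answer 1.** Then $m\ge k+r$, since otherwise deleting a suitable $r$-element set from $X$ would give a negative instance. So $(R,k-1)$ is a candidate. Replace every $*$ by 0. The answer on $S$ is now 0 if $|S\cap R|\le k-1$, and 1 if $|S\cap R|\ge k+r$. This is a gap oracle for $(R,k-1)$. Apply Theorem 4, and turn each $(Q,a)$ on the list into $Th_{a+1}(Q)$.

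In both cases we have at most $M_n$ functions, among them the target. We finish with the pruning step of [11, Section 4.3], using the original oracle. Suppose that two remaining functions differ on an instance $S$ that is nonboundary for at least one of them. No answer on $S$ is legal for both, so we query $S$ and delete a function for which the answer is illegal. For functions with relevant sets $Q_1$ and $Q_2$, such an $S$ can be found, if it exists, by trying all values of the three numbers $|S\cap(Q_1\setminus Q_2)|$, $|S\cap Q_1\cap Q_2|$ and $|S\cap(Q_2\setminus Q_1)|$.

The pruning stops after at most $M_n$ queries and never deletes the target. Every function that is left agrees with the target on the target's nonboundary instances, and we output any one of them.

**Case III: neither of the above.** Some $r$-element set gets an answer other than 0, so $r\ge k-r$. Some complement gets an answer other than 1, so $m-r\le k+r-1$. Hence $m\le4r-1$. Query all members of $\mathcal U_r$. Output any function $h=Th_t(H)$ with $1\le t\le|H|\le4r$ for which all these answers are legal. The target is such a function, so exhaustive search finds one.

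Suppose that $h$ differs from the target on a nonboundary instance $S$ of the target. Some $U\in\mathcal U_r$ agrees with $S$ on $R\cup H$. Then $U$ is also nonboundary for the target, and its answer is the opposite of $h(U)$. That answer is illegal for $h$, a contradiction. Thus $h$ is acceptable.

Apart from at most one application of Theorem 4, we made at most $2+2\binom nr+M_n+|\mathcal U_r|$ queries. Lemma 3 gives the stated query bound, and all the searches above take time $\binom n{r+1}^{O(1)}$. □

## 6 Unreliable Boundary Queries

We now allow the oracle to lie on boundary instances.

**Theorem 9.** *Let $r\ge1$ and $n\ge2^{11}r$. Zero–one threshold functions are learnable by a deterministic algorithm from*
$$\bigl(1+O(\varepsilon(n,r))\bigr)\binom n{2r+1}$$
*unreliable boundary queries of radius $r$, in time $\binom n{2r+1}^{O(1)}$. The hypothesis is a disjunction of zero–one threshold functions.*

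*Proof.* Apply Theorem 4 with $g=2r$ to obtain a list $L$. For every $(Q,a)\in L$ and every $T\subseteq X$ with $|T|\le2r$, form the *positive regions*
$$\{S:|S\cap Q|\ge a+2r+1\},\qquad\{S:T\subseteq S\},$$
and the *negative regions*
$$\{S:|S\cap Q|\le a\},\qquad\{S:S\cap T=\emptyset\}.$$
Call a positive (negative) region *sound* if it consists of nonboundary positive (negative) instances of the target.

We claim that every nonboundary instance lies in a sound region of its own sign. For a constant target, take $T=\emptyset$. Otherwise let the target be $Th_k(R)$ with $m=|R|$. At least one of the following applies.

1. *$k\ge r+1$ and $m\ge k+r$.* Then $(R,k-r-1)$ is a candidate, and by (1) the oracle is a gap oracle for it. So it belongs to $L$. Its two regions are exactly the nonboundary positive and the nonboundary negative instances.
2. *$k\le r$.* There are no nonboundary negative instances. A nonboundary positive instance contains some $T\subseteq R$ of size $k+r\le2r$. The positive region of this $T$ is sound.
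3. *$m\le k+r-1$.* There are no nonboundary positive instances. A nonboundary negative instance is disjoint from some $T\subseteq R$ of size $m-k+r+1\le2r$. Every set disjoint from $T$ has at most $k-r-1$ elements of $R$, so the negative region of $T$ is sound.

This proves the claim.

While some positive region meets some negative region, query a common instance and discard the one of the two regions whose sign disagrees with the answer. A common instance can be found, if it exists, by the greedy choice in the proof of Lemma 1. Sound regions are never discarded.

When no such pair remains, output the union of the remaining positive regions. By the claim, it contains every nonboundary positive instance. Every nonboundary negative instance lies in a remaining negative region, and hence outside the union. So the hypothesis is acceptable.

Each query in this last phase discards a region, so there are at most $2M_n+2\binom n{\le2r}$ of them. The stated bounds follow from Theorem 4 and Lemma 3, as $\varepsilon(n,2r)\le2\varepsilon(n,r)$. □

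The larger hypothesis class in Theorem 9 cannot be replaced by the target class, however many queries are made.

**Theorem 10.** *Let $r\ge1$ and $n\ge6r+1$. There are a family of zero–one threshold functions and a single UBQ oracle, legal for all of them, such that no zero–one threshold function is acceptable for all of them.*

*Proof.* Put $g=2r$, and take disjoint sets $C,D\subseteq X$ with $|C|=2r+1$ and $|D|=4r$. For each $T\subseteq D$ of even size, let $f_T=Th_{|T|/2+r+1}(C\cup T)$. The values of $f_T$ on its nonboundary instances are exactly the demands of the candidate $(C\cup T,\,|T|/2)$. For two such sets $T,T'$ we have
$$|T\setminus T'|-\frac{|T|-|T'|}2=\frac{|T\triangle T'|}2\le2r .$$
By Lemma 1 the candidates are conflict-free, so one oracle meets all their demands.

Suppose that a zero–one threshold function $h$ is acceptable for every $f_T$. Then $h(\emptyset)=0$ and $h(X)=1$, so $h=Th_t(H)$ with $1\le t\le|H|$. Let $(Q,a)$ be any of the candidates. Every $(a+2r+1)$-element subset of $Q$ must contain at least $t$ elements of $H$. Every $t$-element subset of $H$ must contain at least $a+1$ elements of $Q$. Hence
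$$a+2r+1-|Q\setminus H|\ge t\qquad\text{and}\qquad t-|H\setminus Q|\ge a+1 .$$
Adding these gives $|Q\triangle H|\le2r$. But some $T$ of even size differs from $D\setminus H$ in at most one element, and for this $T$ we have $|(C\cup T)\triangle H|\ge4r-1>2r$. □

## 7 Lower Bounds

One family of targets gives the lower bounds in both models.

**Theorem 11.** *Let $r\ge1$, $n\ge3r+2$ and $0\le\delta<1/2$. Consider a randomized learner that, for every target and every legal oracle, outputs an acceptable hypothesis with probability at least $1-\delta$. Its worst-case expected number of queries is at least*
$$(1-2\delta)\binom n{2r+1}$$
*in the UBQ model, and at least*
$$(1-2\delta)\binom n{r+1}\Big/\binom{2r+1}{r+1}^2\ \ge\ (1-2\delta)\,16^{-r}\binom n{r+1}$$
*in the IBQ model.*

*Proof.* Let $f_0=Th_{r+1}(X)$, and let $f_B=Th_{r+1}(X\setminus B)$ for each $B\subseteq X$ of size $2r+1$. For each of these functions, the boundary instances are those containing between $1$ and $2r$ relevant variables. In particular, the instance $B$ is nonboundary positive for $f_0$ and nonboundary negative for $f_B$.

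Suppose that a fixed oracle $O$ is legal for $f_0$, and that each single answer of $O$ is illegal for at most a fraction $\pi$ of the functions $f_B$. Obtain $O_B$ from $O$ by replacing every answer that is illegal for $f_B$ with the value of $f_B$. The learner's hypothesis has value 1 on $B$ with probability at least $1-\delta$ under $O$, and at most $\delta$ under $O_B$. With the same random bits, the two runs coincide until a query on which the oracles differ. So the run under $O$ makes such a query with probability at least $1-2\delta$. Averaging over $B$ shows that the expected number of queries under $O$ is at least $(1-2\delta)/\pi$.

In the UBQ model, let $O$ answer 1 if $|S|\ge2r+1$, and 0 otherwise. This is legal for $f_0$. For $f_B$, the 0 answers are all legal, and an answer 1 is illegal only if $S\subseteq B$, that is, only if $S=B$. Hence we can take $\pi=1/\binom n{2r+1}$.

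In the IBQ model, let $O$ answer 0 if $|S|\le r$, answer $*$ if $r+1\le|S|\le2r$, and answer 1 if $|S|\ge2r+1$. This is legal for $f_0$. For $f_B$, the 0 answers are all legal, an answer $*$ is illegal only if $S\subseteq B$, and an answer 1 is illegal only if $|S\setminus B|\le r$.

Given $S$, fix a subset $S'\subseteq S$ of size $\min\{|S|,2r+1\}$. In both illegal cases, $B$ contains an $(r+1)$-element subset of $S'$. There are at most $\binom{2r+1}{r+1}$ such subsets, and each lies in a fraction $\binom{2r+1}{r+1}/\binom n{r+1}$ of the sets $B$. So we can take $\pi=\binom{2r+1}{r+1}^2/\binom n{r+1}$. Finally, $\binom{2r+1}{r+1}\le4^r$. □

Theorems 8, 9 and 11, with $\delta=0$, give the bounds announced in the introduction. They also settle the question of a growing radius.

**Corollary 12.** *Let $1\le r(n)\le n/2^{11}$. In either model, zero–one threshold functions are learnable from polynomially many queries of radius $r(n)$ if and only if $r(n)$ is bounded.*

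*Proof.* For bounded $r$, use Theorems 8 and 9. In general, both lower bounds with $\delta=0$ are at least $\bigl(n/(16(r+1))\bigr)^{r+1}$. This is at least $(\sqrt n/16)^{r+1}$ if $r+1\le\sqrt n$, and at least $64^{\sqrt n}$ otherwise. If $r(n)$ is unbounded, no polynomial bounds this quantity. □

## 8 Some Open Problems

In the IBQ model we have determined the exponent of $n$, but the upper and lower bounds still differ by a factor of up to about $16^r$. What is the leading constant? For $r=1$ the complexity lies between $\frac19\binom n2$ and $(1+o(1))\binom n2$.

The targets in Theorem 11 have a very small threshold and depend on almost all variables. If the target has only $m$ relevant variables and $r$ is constant, can a polynomial-time learner manage with $O(m^{r+1}+m\log n)$ incomplete queries, or $O(m^{2r+1}+m\log n)$ unreliable ones? If $k/m$ is bounded away from 0 and 1, is time $2^{O(r)}n^{O(1)}$ possible?

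The questions of [11] about read-once combinations of zero–one threshold functions are not addressed here. To apply our method to them, one would need an analogue of Lemma 2 and a way to start the list.
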